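# A Short Convergence Proof for Distributed Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D²L algorithm of Daneshmand, Scutari and Facchinei learns a dictionary from data held by the agents of a time-varying directed network. Their convergence theorem states that the iterates are bounded, that the local dictionaries reach agreement, and that every limit point is stationary. We give a short, self-contained proof of this theorem under its original assumptions, for both the plain and the linearized updates. The key observation is that the local dictionaries, the sparse codes and the gradient trackers each follow a fixed function of the average dictionary, with square-summable error. What remains is a descent argument in that one variable.

## I. Introduction

Dictionary learning seeks a set of atoms in which every column of a data matrix has a sparse approximate expansion. For data $S\in\mathbb R^{M\times N}$, a dictionary $D\in\mathbb R^{M\times K}$ and codes $X\in\mathbb R^{K\times N}$, its elastic net formulation is

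$$\min_{D\in\mathcal D,\;X}\ F(D,X)\triangleq\tfrac12\|S-DX\|^2+\lambda\|X\|_{1,1}+\mu\|X\|^2. \tag{P1}$$

Here $\lambda,\mu>0$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{1,1}$ is the entrywise $\ell_1$ norm. The compact convex set $\mathcal D$ consists of the matrices whose columns have norm at most $\alpha>0$.

Daneshmand, Scutari and Facchinei [1] proposed the D²L algorithm for the case in which the columns of $S$ are spread over a network. It builds on the gradient tracking of Di Lorenzo and Scutari [2]. The analysis of [2] does not apply directly, because the codes are private and the gradient of the loss is neither bounded nor globally Lipschitz. The convergence theorem is stated without proof in [1]. The only published proof we know is in the appendix of the 62-page journal version [3], which treats a wider class of problems and rests on an approximate decrease of the joint objective in $(D,X)$. A primal-dual method for a related factorization problem is analyzed in [4].

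The contribution of this paper is a short proof of the theorem of [1]. We eliminate the codes and work with the reduced objective $\varphi(D)=\min_XF(D,X)$. One scalar recursion controls the consensus, coding and tracking errors in turn, before any descent estimate is made. In particular, boundedness of the codes comes for free. Descent of $\varphi$ follows by testing each dictionary subproblem at a single point, so no regularity of its solution map is needed. A two-line estimate then gives stationarity of all limit points. The proof uses only elementary convexity and no result from [1]–[3].

The ingredients have precedents.

- The reduced objective is central to the online method of Mairal et al. [5], and to variable projection; see [6] for a recent use in dictionary learning.
- Letting fast variables follow a slow one is the two-time-scale principle [7], used for distributed nonconvex learning in [8].
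- The bound on products of weight matrices is classical [9].
- We measure stationarity by the Frank–Wolfe gap and optimize the test point as in [10]. Wai et al. [11] use this gap with gradient tracking, without private variables. Their result on all limit points assumes finitely many stationary values.
- The fact about real sequences in the last step is known (see, e.g., [5]). We prove it by a bounded-variation argument like the one in [12, Sec. 4.3].

What we add is the way these ideas are combined for D²L.

Sec. II fixes the problem and the network model. Sec. III recalls the algorithm and states the theorem, Sec. IV proves it, and Sec. V concludes.

## II. Problem Description

There are $I$ agents. Agent $i$ holds a block $S_i$ of columns of $S$ and the matching block $X_i$ of $X$. With

$$f_i(D,X_i)\triangleq\tfrac12\|S_i-DX_i\|^2,\qquad g(X_i)\triangleq\lambda\|X_i\|_{1,1}+\mu\|X_i\|^2,$$

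Problem (P1) becomes

$$\min_{D\in\mathcal D,\;X}\ \sum_{i=1}^I\big[f_i(D,X_i)+g(X_i)\big]. \tag{P2}$$

A pair $(D,X)$ with $D\in\mathcal D$ is *stationary* if each $X_i$ minimizes the convex function $f_i(D,\cdot)+g$ and

$$\Big\langle\sum_i\nabla_Df_i(D,X_i),\,Y-D\Big\rangle\ge0\qquad\text{for all }Y\in\mathcal D. \tag{1}$$

**Network topology.** In time slot $\nu$ the agents communicate over a digraph with edge set $\mathcal E^\nu$. The set $\mathcal N_i^\nu$ consists of $i$ and the agents that can send to $i$ in that slot.

**Assumption A (connectivity).** *There is an integer $B\ge1$ such that, for every $k\ge0$, the union of the $\mathcal E^\nu$ over the window $kB\le\nu<(k+1)B$ is strongly connected.*

## III. The D²L Algorithm

Agent $i$ stores a dictionary $D_i^\nu$, its codes $X_i^\nu$, and a gradient tracker $\Theta_i^\nu$. We abbreviate $H_i^\nu\triangleq\nabla_Df_i(D_i^\nu,X_i^\nu)$.

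**Step 1: Local optimization.** The agent computes

$$\widetilde D_i^\nu=\operatorname*{argmin}_{D\in\mathcal D}\ \tilde f_i^\nu(D)+\langle I\,\Theta_i^\nu-H_i^\nu,\,D-D_i^\nu\rangle, \tag{2}$$

$$U_i^\nu=D_i^\nu+\gamma^\nu(\widetilde D_i^\nu-D_i^\nu), \tag{3}$$

$$X_i^{\nu+1}=\operatorname*{argmin}_{X_i}\ \tilde h_i^\nu(X_i)+g(X_i). \tag{4}$$

The *plain* surrogates are

$$\tilde f_i^\nu(D)=f_i(D,X_i^\nu)+\tfrac{\tau_{D,i}^\nu}{2}\|D-D_i^\nu\|^2,\qquad \tilde h_i^\nu(X_i)=f_i(U_i^\nu,X_i)+\tfrac{\tau_{X,i}^\nu}{2}\|X_i-X_i^\nu\|^2.$$

In the *linearized* surrogates, the term $f_i$ is replaced by its first-order expansion at $D_i^\nu$ and at $X_i^\nu$, respectively. Either choice is allowed in each of (2) and (4).

**Step 2: Consensus.** The agent then mixes with its neighbors:

$$D_i^{\nu+1}=\sum_jw_{ij}^\nu U_j^\nu, \tag{5}$$

$$\Theta_i^{\nu+1}=\sum_jw_{ij}^\nu\Theta_j^\nu+H_i^{\nu+1}-H_i^\nu. \tag{6}$$

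**Assumption B (weights).** *Each $W^\nu=(w_{ij}^\nu)$ is doubly stochastic. For some $\vartheta\in(0,1)$, we have $w_{ij}^\nu\ge\vartheta$ if $j\in\mathcal N_i^\nu$, and $w_{ij}^\nu=0$ otherwise.*

> **Algorithm 1 (D²L [1]).** Start from $D_i^0\in\mathcal D$, $X_i^0=0$ and $\Theta_i^0=H_i^0$. For $\nu=0,1,\dots$, every agent performs (2)–(6).

### A. Convergence of Algorithm 1

**Assumption C (parameters).**

- **(C1)** *$\gamma^\nu\in[0,1]$ for $\nu\ge1$, $\sum_\nu\gamma^\nu=\infty$, and $\sum_\nu(\gamma^\nu)^2<\infty$.*
- **(C2)** *The coefficients $\tau_{D,i}^\nu$ and $\tau_{X,i}^\nu$ are bounded and bounded away from zero, and $\tau_{X,i}^\nu=\max\{\epsilon,\sigma_{\max}(U_i^\nu)^2\}$ for some $\epsilon>0$.*

As in [1], (C1) does not restrict $\gamma^0$, so the dictionaries may leave $\mathcal D$ at the first step. The proof allows for this.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions A–C hold, and put $\bar D^\nu\triangleq\frac1I\sum_iD_i^\nu$. The iterates of Algorithm 1 satisfy:*

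*(i) the sequence $(\bar D^\nu,X^\nu)$ is bounded, and each of its limit points is stationary for (P2), equivalently for (P1);*

*(ii) $\|D_i^\nu-\bar D^\nu\|\to0$ for every $i$.*

## IV. Proof of Theorem 1

The letter $C$ denotes constants independent of $\nu$ and $i$, which may change from line to line. We write

$$a^\nu\approx b^\nu\qquad\text{if}\qquad\sum_\nu\|a^\nu-b^\nu\|^2<\infty.$$

This is an equivalence relation, and it implies $a^\nu-b^\nu\to0$. It is preserved by index shifts and by finite linear combinations with bounded coefficients. For bounded sequences it is also preserved by locally Lipschitz maps (maps that are Lipschitz on every bounded set), such as the polynomial maps $\nabla_Df_i$ and $\nabla_Xf_i$.

### A. Two lemmas

**Lemma 1.** *(a) Suppose that $a^\nu\ge0$ and $a^{\nu+m}\le\rho a^\nu+b^\nu$ for all $\nu\ge0$, where $m\ge1$, $0\le\rho<1$ and $b^\nu\approx0$. Then $a^\nu\approx0$.*

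*(b) If $Z_i^{\nu+1}\approx\sum_jw_{ij}^\nu Z_j^\nu$ for all $i$, then $Z_i^\nu\approx Z_j^\nu$ for all $i,j$.*

*Proof.* (a) Let $A_T$ be the Euclidean norm of $(a^0,\dots,a^T)$. The triangle inequality gives $A_T\le A_{T+m}\le A_{m-1}+\rho A_T+\|b\|_{\ell^2}$. Hence $A_T$ is bounded.

(b) Put $m=IB$ and $\Phi^\nu=W^{\nu+m-1}\cdots W^\nu$. Follow the support of one column as the factors are applied. It never shrinks, because the diagonal weights are positive. By Assumption A, it grows in each complete window until it contains every agent. Any $m$ consecutive slots contain $I-1$ complete windows. So every entry of $\Phi^\nu$ is positive, and therefore at least $\vartheta^m$.

Iterating the hypothesis $m$ times gives

$$Z_i^{\nu+m}\approx\sum_j\Phi_{ij}^\nu Z_j^\nu\ \in\ \vartheta^mZ_1^\nu+(1-\vartheta^m)\operatorname{conv}\{Z_1^\nu,\dots,Z_I^\nu\}.$$

Thus the diameter $a^\nu=\max_{i,j}\|Z_i^\nu-Z_j^\nu\|$ satisfies (a) with $\rho=1-\vartheta^m$. ∎

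For any matrix $D$, let $X_i^\star(D)$ be the minimizer of the $2\mu$-strongly convex function $f_i(D,\cdot)+g$.

**Lemma 2.** *(a) The map $X_i^\star$ is bounded and locally Lipschitz.*

*(b) There is $\rho<1$ such that, for all $i$ and $\nu$,*

$$\|X_i^{\nu+1}-X_i^\star(U_i^\nu)\|\le\rho\,\|X_i^\nu-X_i^\star(U_i^\nu)\|.$$

*Proof.* If $\psi$ is $\kappa$-strongly convex with minimizer $Z^\star$, then strong monotonicity of $\partial\psi$ gives

$$\kappa\|Z-Z^\star\|\le\|V\|\qquad\text{for every }V\in\partial\psi(Z). \tag{7}$$

(a) Comparison with $X_i=0$ gives $\mu\|X_i^\star(D)\|^2\le\frac12\|S_i\|^2$. Let $Z=X_i^\star(D')$, so that $-\nabla_Xf_i(D',Z)\in\partial g(Z)$. Applying (7) to $f_i(D,\cdot)+g$ yields

$$2\mu\|Z-X_i^\star(D)\|\le\|\nabla_Xf_i(D,Z)-\nabla_Xf_i(D',Z)\|.$$

The right side is at most $C\|D-D'\|$ when $D$ and $D'$ lie in a bounded set.

(b) Write $U=U_i^\nu$, $\tau=\tau_{X,i}^\nu$, $Z=X_i^\star(U)$ and $E=Z-X_i^\nu$. The objective in (4) is $(\tau+2\mu)$-strongly convex and has the subgradient $\nabla\tilde h_i^\nu(Z)-\nabla_Xf_i(U,Z)$ at $Z$. This equals $\tau E$ for the plain surrogate and $\tau E-U^TUE$ for the linearized one. Since $\tau\ge\sigma_{\max}(U)^2$, its norm is at most $\tau\|E\|$ in both cases. Now (7) gives the claim with $\rho=\sup_{i,\nu}\tau_{X,i}^\nu/(\tau_{X,i}^\nu+2\mu)$, which is less than 1 by (C2). ∎

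### B. The main argument

Define the locally Lipschitz maps

$$G_i(D)\triangleq\nabla_Df_i(D,X_i^\star(D)),\qquad G\triangleq\sum_iG_i,$$

and write $G^\nu\triangleq G(\bar D^\nu)$.

**1) The dictionaries agree.** Take a ball containing $\mathcal D$ and all the $U_i^0$. Every later $D_i^\nu$ and $U_i^\nu$ is a convex combination of points of this ball, so these sequences are bounded. Averaging (3) and (5), and using the column sums of $W^\nu$, gives

$$\bar D^{\nu+1}=\bar D^\nu+\frac{\gamma^\nu}{I}\sum_i(\widetilde D_i^\nu-\bar D^\nu). \tag{8}$$

Hence $\|U_i^\nu-D_i^\nu\|$ and $\|\bar D^{\nu+1}-\bar D^\nu\|$ are at most $C\gamma^\nu$, which is square-summable. By (5), $D_i^{\nu+1}\approx\sum_jw_{ij}^\nu D_j^\nu$, and Lemma 1(b) yields

$$U_i^\nu\approx D_i^\nu\approx\bar D^\nu\approx\bar D^{\nu+1}. \tag{9}$$

This proves (ii).

**2) The codes follow $X_i^\star$.** Let $a^\nu=\|X_i^\nu-X_i^\star(\bar D^\nu)\|$. By Lemma 2(b) and the triangle inequality,

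$$a^{\nu+1}\le\rho a^\nu+\|X_i^\star(U_i^\nu)-X_i^\star(\bar D^\nu)\|+\|X_i^\star(U_i^\nu)-X_i^\star(\bar D^{\nu+1})\|.$$

The last two terms are square-summable by (9) and Lemma 2(a). Lemma 1(a) gives

$$X_i^\nu\approx X_i^\star(\bar D^\nu). \tag{10}$$

In particular, $(\bar D^\nu,X^\nu)$ is bounded.

**3) The trackers follow $G$.** By (9) and (10),

$$H_i^\nu\approx G_i(\bar D^\nu)\approx G_i(\bar D^{\nu+1})\approx H_i^{\nu+1}.$$

So Lemma 1(b) applies to (6), and $\Theta_i^\nu\approx\Theta_j^\nu$. Summing (6) over $i$ and using $\Theta_i^0=H_i^0$ shows that $\sum_j\Theta_j^\nu=\sum_jH_j^\nu$. Therefore

$$I\,\Theta_i^\nu\approx\sum_j\Theta_j^\nu=\sum_jH_j^\nu\approx G^\nu. \tag{11}$$

**4) The reduced objective decreases.** Let $P^\nu=P_{\mathcal D}(\bar D^\nu)$ be the projection of $\bar D^\nu$ onto $\mathcal D$, and let $\delta^\nu=\|\bar D^\nu-P^\nu\|$. (If $\gamma^0\in[0,1]$, then $\delta^\nu\equiv0$.) By (8) and convexity, $\delta^{\nu+1}\le(1-\gamma^\nu)\delta^\nu$ for $\nu\ge1$. Telescoping gives $\sum_\nu\gamma^\nu\delta^\nu<\infty$, so $\delta^\nu$ decreases to zero by (C1). Collect all the errors in the bounded sequence

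$$e^\nu\triangleq\delta^\nu+\max_i\big(\|D_i^\nu-\bar D^\nu\|+\|I\,\Theta_i^\nu-G^\nu\|\big).$$

By (9), (11) and Cauchy–Schwarz, $\sum_\nu\gamma^\nu e^\nu<\infty$.

We measure stationarity by the gap

$$\Gamma(D)\triangleq\max_{Y\in\mathcal D}\ \langle G(D),\,P_{\mathcal D}(D)-Y\rangle\ \ge0,\qquad\Gamma^\nu\triangleq\Gamma(\bar D^\nu).$$

The function $\Gamma$ is locally Lipschitz, because the functions being maximized are locally Lipschitz uniformly in $Y$.

The loss is quadratic in the dictionary:

$$f_i(D+E,X_i)=f_i(D,X_i)+\langle\nabla_Df_i(D,X_i),E\rangle+\tfrac12\|EX_i\|^2. \tag{12}$$

So, up to an additive constant, the objective in (2) is

$$Q_i^\nu(D)=\langle I\,\Theta_i^\nu,\,D-D_i^\nu\rangle+q_i^\nu(D-D_i^\nu),$$

where $q_i^\nu(E)=\frac12\tau_{D,i}^\nu\|E\|^2+\frac12\|EX_i^\nu\|^2$. The last term is absent for the linearized surrogate. In both cases $0\le q_i^\nu(E)\le C\|E\|^2$, since the codes are bounded. For every $D\in\mathcal D$, optimality of $\widetilde D_i^\nu$ therefore gives

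$$\langle G^\nu,\widetilde D_i^\nu-\bar D^\nu\rangle-Ce^\nu\ \le\ Q_i^\nu(\widetilde D_i^\nu)\ \le\ Q_i^\nu(D)\ \le\ \langle G^\nu,D-P^\nu\rangle+C\|D-P^\nu\|^2+Ce^\nu.$$

Take $D=P^\nu+t(Y^\nu-P^\nu)$, where $t\in[0,1]$ and $Y^\nu$ attains the maximum in $\Gamma^\nu$. Then, for some constant $L>0$,

$$\langle G^\nu,\widetilde D_i^\nu-\bar D^\nu\rangle\le-t\,\Gamma^\nu+Lt^2+Le^\nu.$$

Enlarge $L$ so that $\Gamma^\nu\le2L$ for all $\nu$, and choose $t=\Gamma^\nu/(2L)$. This yields

$$\langle G^\nu,\widetilde D_i^\nu-\bar D^\nu\rangle\le-\frac{(\Gamma^\nu)^2}{4L}+Le^\nu. \tag{13}$$

Now consider $\varphi(D)=\min_XF(D,X)=F(D,X^\star(D))\ge0$. By (12) and the boundedness of $X^\star$,

$$\varphi(D+E)\le F(D+E,X^\star(D))\le\varphi(D)+\langle G(D),E\rangle+C\|E\|^2.$$

Apply this to the step (8) and use (13). For $\nu\ge1$,

$$\varphi(\bar D^{\nu+1})\le\varphi(\bar D^\nu)-\frac{\gamma^\nu(\Gamma^\nu)^2}{4L}+L\gamma^\nu e^\nu+C(\gamma^\nu)^2.$$

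The last two terms are summable and $\varphi\ge0$, so

$$\sum_\nu\gamma^\nu(\Gamma^\nu)^2<\infty. \tag{14}$$

**5) The gap tends to zero.** By (8), $|\Gamma^{\nu+1}-\Gamma^\nu|\le C\gamma^\nu$. The mean value theorem then gives

$$\big|(\Gamma^{\nu+1})^3-(\Gamma^\nu)^3\big|\le3C\gamma^\nu(\Gamma^\nu+C\gamma^\nu)^2\le6C\gamma^\nu(\Gamma^\nu)^2+6C^3(\gamma^\nu)^3.$$

The right side is summable by (14) and (C1). Hence $\Gamma^\nu$ converges, and its limit is zero by (14) and $\sum_\nu\gamma^\nu=\infty$.

Finally, let $(D^\infty,X^\infty)$ be any limit point of $(\bar D^\nu,X^\nu)$. Since $\delta^\nu\to0$, we have $D^\infty\in\mathcal D$. By (10) and continuity, $X_i^\infty=X_i^\star(D^\infty)$ for every $i$. Also $\Gamma(D^\infty)=0$, which is exactly (1). Thus $(D^\infty,X^\infty)$ is stationary, and (i) is proved. ∎

### C. Discussion

**Rate.** Inequality (14) immediately gives

$$\min_{1\le\nu\le T}\Gamma^\nu=O\Big(\big(\textstyle\sum_{\nu=1}^T\gamma^\nu\big)^{-1/2}\Big).$$

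**Free parameters.** The proof uses less than (C2). The coefficients $\tau_{D,i}^\nu$ need only be bounded and nonnegative, with any minimizer chosen in (2). The same is true of $\tau_{X,i}^\nu$ for the plain surrogate. For the linearized one, any bounded choice with $\tau_{X,i}^\nu\ge\sigma_{\max}(U_i^\nu)^2$ works. The initial codes may be arbitrary.

**Push-sum weights.** The protocol of [3] uses weights $a_{ij}^\nu$ that satisfy Assumption B except that their rows need not sum to one. It sets

$$p_i^0=1,\qquad p_i^{\nu+1}=\sum_ja_{ij}^\nu p_j^\nu,\qquad w_{ij}^\nu=a_{ij}^\nu p_j^\nu/p_i^{\nu+1},$$

and divides the increment $H_i^{\nu+1}-H_i^\nu$ in (6) by $p_i^{\nu+1}$.

The same proof covers this protocol. Indeed $\sum_ip_i^\nu=I$, and the product bound in Lemma 1, applied to the $a_{ij}^\nu$, gives $p_i^\nu\ge\vartheta^m$. So $W^\nu$ is row-stochastic with nonzero entries at least $\vartheta^{m+1}/I$, which is all that Lemma 1 needs. Column sums were used only in (8) and (11). Both remain valid when $\bar D^\nu$, the sum in (8) and the sum of the trackers are weighted by $p_i^\nu$.

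**Scope.** Lemma 2 relies on $\mu>0$, which is part of (P1). We make no claim about the further models in [3], such as merely convex regularizers on compact sets of codes.

## V. Conclusions

We have proved the convergence theorem for D²L under its original assumptions. Because the code update is a contraction, the consensus, coding and tracking errors are all square-summable, and this can be shown without reference to descent. The average dictionary then performs a perturbed descent on the reduced objective, and the stationarity gap vanishes along the whole sequence.
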